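# Optimal convergence rates for the Projected Newton method for noise constrained Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Projected Newton method computes a Tikhonov solution, together with the parameter prescribed by the discrepancy principle, using one Newton step per Krylov iteration. Its original convergence theorem assumes a lower bound on the step-lengths and gives no rate. We replace this assumption by an explicit necessary and sufficient condition, valid in any Hilbert space, which can be enforced by scaling the data and choosing the initial parameter. Under this condition the residual is asymptotically bounded by that of Conjugate Gradients run with the unknown exact parameter, up to a factor close to one and a quadratic term. Without the condition the method fails on an open set of problems. We then replace the line search by clipping the parameter update. The resulting method always converges and reaches relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log(2/\varepsilon))$ iterations, where $\kappa$ is the standard bound on the condition number of the regularized normal equations. This order is optimal for Krylov methods.

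## 1 Introduction

An ill-posed linear problem $Ax=b$ with noisy data is commonly stabilized by minimizing the Tikhonov functional $\lambda\|Ax-b\|^2+\|x\|^2$. Given a noise estimate $\sigma$, the discrepancy principle selects the value $\lambda^*$ whose minimizer $x^*$ satisfies $\|Ax^*-b\|=\sigma$. If $\lambda^*$ were known, Conjugate Gradients (CG) would approximate $x^*$ at the rate $q^k$, where
$$\kappa=1+\lambda^*\|A\|^2,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
The question is how much is lost when $\lambda^*$ has to be found during the same iteration.

Landi [8] applied Newton's method to the optimality conditions for $(x^*,\lambda^*)$. The Projected Newton method of Cornelis, Schenkels and Vanroose [3] restricts the $k$th Newton step to the $k$th Krylov subspace, so that an iteration costs one product with $A$ and one with $A^T$. Let $f_k$ be the residual norm, $p_k$ the direction and $\gamma_k$ the step-length. Their main theorem [3, Theorem 4.2] says that if
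$$\gamma_k\ge\min\{1,\ \mathrm{const}\cdot f_{k-1}^2/\|p_k\|^2\}\quad\text{for all }k,\tag{1}$$
then the method terminates or $\min\{f_k,f_k^2/\|p_{k+1}\|\}\to0$. They leave the rate open, and hypothesize from experiments that it is governed either by the Krylov subspace or by the quadratic convergence of Newton's method.

The method was extended to $\ell_p$ penalties in [4] and to Bayesian problems by Li [9], who states convergence to the solution for his version in finite dimensions. Gazzola and Sabaté Landman [6] proved convergence of a different scheme, which interlaces Krylov steps with scalar Newton steps on Gauss quadrature bounds. We know of no dimension-independent rate for any of these methods. Rates of CG type are known for the related trust-region problem [2, 7], but there each projected problem is solved exactly.

This paper contains three results.

* For the unmodified algorithm of [3] we determine exactly when the iterates converge to $(x^*,\lambda^*)$, and we prove the hypothesized rate (Theorems 4.2 and 4.4). In particular, (1) implies convergence in norm at the rate $O(q^k)$, and superlinear convergence for compact $A$.
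* A variant without line search converges for all data and all initial parameters, with optimal iteration complexity (Theorem 4.7 and Proposition 5.1).
* The algorithm of [3] is not globally convergent (Theorem 5.3). Thus (1) cannot simply be dropped for its step-length rule.

Section 2 collects facts about the discrepancy curve and Section 3 describes the two algorithms. The convergence theorems are proved in Section 4. Section 5 contains the examples that show their sharpness, and Section 6 concludes.

## 2 The noise constrained Tikhonov problem

Let $A$ be a bounded linear operator between real Hilbert spaces, for instance a matrix, with adjoint $A^T$. We work in exact arithmetic and assume throughout that
$$\inf_x\|Ax-b\|<\sigma<\|b\|.$$
Write $M=A^TA$ and $\beta=A^Tb$, which is nonzero, and put
$$h(x)=\tfrac12(\|Ax-b\|^2-\sigma^2),\qquad g(x)=Mx-\beta,\qquad G(x,\lambda)=x+\lambda g(x).$$
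Let $h_0=h(0)>0$. The optimality conditions for minimizing $\frac12\|x\|^2$ subject to $h(x)=0$ are $F(z)=0$, where $z=(x,\lambda)$ and $F=(G,h)$.

For $\lambda\ge0$ let $H=H(\lambda)=I+\lambda M$. The Tikhonov solution is $y(\lambda)=\lambda H^{-1}\beta$, and we set $d(\lambda)=h(y(\lambda))$. Since $g(y)=-H^{-1}\beta$ and $y'=H^{-2}\beta$,
$$d'(\lambda)=-\langle\beta,H^{-3}\beta\rangle.\tag{2}$$
Hence $d$ is convex and strictly decreasing, as is well known [1, 6]. Moreover $d(0)=h_0$, and $d(\lambda)\le h(x)+\|x\|^2/(2\lambda)$ for every $x$, so $d$ is eventually negative. It therefore has a unique root $\lambda^*>0$. With $x^*=y(\lambda^*)$, the point $z^*=(x^*,\lambda^*)$ is the only zero of $F$ with $\lambda\ge0$.

We measure the slope of the discrepancy curve by $\Sigma(\lambda)=(-\lambda d'(\lambda))^{1/2}$.

**Lemma 2.1.** *Let $\lambda>0$ and $m=\lambda/\lambda^*$. Then:*

(a) $t^{-2}\le\Sigma(t\lambda)^2/\Sigma(\lambda)^2\le t$ *for* $t\ge1$;

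(b) $\frac12(1-m^2)\le d(\lambda)/\Sigma(\lambda)^2\le(1-m)/m$;

(c) $h_0\le\lambda^*\|\beta\|^2\le\kappa^3h_0$ *and* $d(2\lambda^*)\le-h_0/(2\kappa)^3$.

*Proof.* The bounds in (a) hold for each function $\lambda/(1+\lambda s)^3$ with $s\ge0$, and hence for $\Sigma^2$ by the spectral theorem. For (b), insert them into $d(\lambda)=\int_1^{1/m}\Sigma(t\lambda)^2\,dt/t$. When $m>1$, both the bounds and the orientation of the integral are reversed. For (c), integrate (2) over $[0,\lambda^*]$ and over $[\lambda^*,2\lambda^*]$. ∎

## 3 Projected Newton method

### 3.1 The projected Newton direction

Let $\mathcal K_k=\operatorname{span}\{\beta,M\beta,\dots,M^{k-1}\beta\}$ and $\mathcal K_0=\{0\}$, and let $P_k$ be the orthogonal projector onto $\mathcal K_k$. These spaces are allowed to stop growing. Replacing $A$ by $AP_k$ defines $H_k=I+\lambda P_kMP_k$ and the functions $y_k,d_k,\Sigma_k$ for $k\ge1$. They satisfy (2) and Lemma 2.1(a). In particular,
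$$h_0-\lambda\|\beta\|^2\le d_k(\lambda)\le h_0,\qquad\|y_k(\lambda)\|\le\lambda\|\beta\|.\tag{3}$$

Iteration $k$ starts from $z=(x,\lambda)=z_{k-1}$ with $x\in\mathcal K_{k-1}$ and $\lambda>0$. Then $g=g(x)$ and $G=G(z)$ lie in $\mathcal K_k$. The projected Newton direction $p_k=(\Delta x,\Delta\lambda)\in\mathcal K_k\times\mathbb R$ solves
$$H_k\Delta x+\Delta\lambda\,g=-G,\qquad\langle g,\Delta x\rangle=-h(x).\tag{4}$$
In the Golub–Kahan basis $H_k$ is tridiagonal and (4) is the system solved in [3].

**Lemma 3.1.** *Let $g\ne0$ and $e=x-y_k(\lambda)=H_k^{-1}G$. The unique solution of (4) is*
$$\Delta\lambda=\frac{h(x)-\langle g,e\rangle}{\langle g,H_k^{-1}g\rangle}=\frac{d_k(\lambda)-\frac12\|Ae\|^2}{\langle g,H_k^{-1}g\rangle},\qquad\Delta x=-e-\Delta\lambda\,H_k^{-1}g.\tag{5}$$
*For every $\gamma$,*
$$\begin{aligned}G(z+\gamma p_k)&=(1-\gamma)G+\gamma\lambda(I-P_k)M\Delta x+\gamma^2\Delta\lambda\,M\Delta x,\\ h(x+\gamma\Delta x)&=(1-\gamma)h(x)+\tfrac12\gamma^2\|A\Delta x\|^2.\end{aligned}\tag{6}$$

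*Proof.* Eliminate $\Delta x$ from (4) and use $d_k(\lambda)=h(x-e)=h(x)-\langle g,e\rangle+\frac12\|Ae\|^2$. For (6), expand the quadratic map $F$ and insert (4), as in [12, Lemma 2.1]. ∎

### 3.2 Two ways of taking a step

Both algorithms start from $x_0=0$ and $\lambda_0>0$. We write $f_k=\|F(z_k)\|$. If $f_k=0$, the sequence is continued as a constant.

**Algorithm 1 (line search [3]).** Fix $\tau\in(0,1)$ and $c\in(0,\frac12)$. The values in [3] are $\tau=0.9$ and $c=10^{-4}$. In iteration $k$:

1. Compute $p_k$. If $\lambda+\Delta\lambda>0$, set $\bar\gamma=1$. Otherwise set $\bar\gamma=\tau\lambda/|\Delta\lambda|$; we then say that the *safeguard is active*.
2. Let $\gamma_k$ be the first $\gamma$ among $\bar\gamma,\tau\bar\gamma,\tau^2\bar\gamma,\dots$ with $\|F(z+\gamma p_k)\|^2<(1-2c\gamma)f_{k-1}^2$.
3. Set $z_k=z+\gamma_kp_k$.

The second algorithm limits only the change of $\lambda$, and then solves the first equation of (4) for $\Delta x$.

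**Algorithm 2 (clipping).** In iteration $k$:

1. Compute $\hat\omega=\Delta\lambda/\lambda$ from (5), with $\hat\omega=-\infty$ if $g=0$.
2. Set $\omega=\max\{-\frac1{10},\min\{\frac1{10},\hat\omega\}\}$.
3. Set $\lambda_k=(1+\omega)\lambda$ and $x_k=y_k(\lambda)-\omega\lambda H_k(\lambda)^{-1}g$.

If $|\hat\omega|\le\frac1{10}$, this is the full projected Newton step. An iteration requires one bidiagonalization step and two tridiagonal solves.

### 3.3 Comparison with Conjugate Gradients

The vector $y_k(\lambda)$ is the $k$th CG iterate for $H(\lambda)y=\lambda\beta$. Denote its residual norm by $\varrho_k(\lambda)=\|G(y_k(\lambda),\lambda)\|$, and put $\varrho_k=\varrho_k(\lambda^*)$. CG minimizes the energy norm of the error over $\mathcal K_k$ and reduces it to at most $2q^k$ times its initial value [5]. Therefore
$$\varrho_k\le\kappa\operatorname{dist}(x^*,\mathcal K_k),\qquad\varrho_k\le2\sqrt\kappa\,\lambda^*\|\beta\|\,q^k.\tag{7}$$

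**Lemma 3.2.** *If $g\neq0$ and $\lambda^+=\lambda+\Delta\lambda>0$, then*
$$\|F(z+p_k)\|\le\max\{1,\lambda^+/\lambda^*\}^{k+1}\varrho_k+(2+\lambda^+\|A\|^2)\|A\|^2\|p_k\|^2.\tag{8}$$
*If $A$ is compact with singular values $s_1\ge s_2\ge\dots$, then*
$$\varrho_k\le\lambda^*\|\beta\|\prod_{j=1}^k\lambda^*s_j^2.\tag{9}$$

*Proof.* If $\dim\mathcal K_k<k$, then $\varrho_k(\cdot)\equiv0$. Otherwise let $\chi$ be the monic characteristic polynomial of $P_kM|_{\mathcal K_k}$, with roots $\theta_j\ge0$. The CG residual is orthogonal to $\mathcal K_k$ and has the form $\lambda\pi(M)\beta$, with $\deg\pi\le k$ and $\pi(-1/\lambda)=1$. So $\pi=\chi/\chi(-1/\lambda)$ and
$$\varrho_k(\lambda)=\lambda\|\chi(M)\beta\|\prod_{j=1}^k\frac{\lambda}{1+\lambda\theta_j}.\tag{10}$$
In both cases $\varrho_k(\lambda^+)\le\max\{1,\lambda^+/\lambda^*\}^{k+1}\varrho_k$.

Let $w=x+\Delta x-y_k(\lambda^+)$. By (6),
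$$H_k(\lambda^+)w=P_kG(z+p_k)=\Delta\lambda\,P_kM\Delta x,$$
so $\|w\|\le\|A\|^2\|p_k\|^2$. Now (8) follows from $G(z+p_k)=G(y_k(\lambda^+),\lambda^+)+H(\lambda^+)w$ and $h(x+\Delta x)=\frac12\|A\Delta x\|^2$.

For (9) we use a determinant argument as in Moret [10]. Suppose $\varrho_k\ne0$, and let $v_0,\dots,v_k$ be the Lanczos vectors. The matrix $(\langle v_i,Mv_{j-1}\rangle)_{i,j=1}^k$ is triangular, and its determinant has modulus $\|\chi(M)\beta\|/\|\beta\|$. Its $j$th singular value is at most $s_j^2$. Insert this into (10). ∎

## 4 Proof of convergence

### 4.1 Convergence of the line search method

In Sections 4.1 and 4.2, $C$ denotes positive constants that depend only on $\|A\|,\|b\|,\sigma,\lambda^*,\lambda_0,c,\tau$. They do not depend on the dimension or on the small singular values of $A$.

**Lemma 4.1.** *Algorithm 1 is well defined. As long as $f_{k-1}>0$, we have $\lambda_{k-1}\le C$ and $\|p_k\|\le Cf_{k-1}$. Moreover, either $\gamma_k\ge1/C$, or the safeguard is active and $\gamma_k=\tau\lambda_{k-1}/|\Delta\lambda|$.*

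*Proof.* Assume inductively that $h(x)\ge0$, $\lambda>0$ and $f_{k-1}\le f_0$. Let $\hat x=y(2\lambda^*)$ and $a=h_0/(2\kappa)^3$. Convexity of $h$ and Lemma 2.1(c) give
$$\langle g,x-\hat x\rangle\ge h(x)-h(\hat x)\ge a.$$
With $R=f_0+\|\hat x\|\le C$ it follows that
$$\|x-\hat x\|^2+\lambda a\le\langle G-\hat x,x-\hat x\rangle\le R\|x-\hat x\|.$$
Hence $\|x-\hat x\|\le R$, $\lambda\le R^2/a$ and $a/R\le\|g\|\le C$. The denominator in (5) is therefore at least $\|g\|^2/(1+\lambda\|A\|^2)\ge1/C$. Since $\|e\|\le\|G\|$, we obtain $\|p_k\|\le Cf_{k-1}$.

In (6), the vector $(I-P_k)M\Delta x$ is orthogonal to $G$. Thus
$$\|F(z+\gamma p_k)\|^2\le(1-2\gamma+C\gamma^2)f_{k-1}^2\qquad(0\le\gamma\le1).$$
Every trial value $\gamma\le(1-c)/C$ is accepted. So the line search terminates, with $\gamma_k=\bar\gamma$ or $\gamma_k>\tau(1-c)/C$. Finally $\lambda_k>0$ and $f_k<f_{k-1}$, and (6) gives $h(x_k)\ge0$, an invariant already observed in [3]. ∎

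**Theorem 4.2.** *The iterates of Algorithm 1 converge in norm to a point $\bar z=(\bar x,\bar\lambda)$, and $\|z_k-\bar z\|\le Cf_k$. Put*
$$\eta_j=\|b\|^2-\sigma^2-\|A\|^2f_j^2.$$

(i) *If $\eta_j>0$ for some $j\ge0$, then $\bar z=z^*$ and $f_k\le(1-\eta_j/C)f_{k-1}$ for all $k>j$.*

(ii) *Otherwise $\gamma_k\to0$ and $\lambda_k=(1-\tau)\lambda_{k-1}$ for all large $k$. The limit satisfies $\bar\lambda=0$ and $\|A\bar x\|^2\ge\|b\|^2-\sigma^2$.*

*Proof.* The acceptance test gives $f_k\le(1-c\gamma_k)f_{k-1}$. By Lemma 4.1,
$$\|z_k-z_{k-1}\|\le C\gamma_kf_{k-1}\le(C/c)(f_{k-1}-f_k).$$
Summation proves the first assertion, and also $\sum_k\gamma_kf_{k-1}<\infty$.

Whenever the safeguard is active we have $\Delta\lambda<0$, so (3) and (5) imply
$$2h_0-2\lambda_{k-1}\|\beta\|^2<\|Ae\|^2.\tag{11}$$

In case (i), $\|e\|\le f_j$ for $k>j$. Then (11) gives $\lambda_{k-1}>\eta_j/(2\|\beta\|^2)$. Since $|\Delta\lambda|\le C$ and $\eta_j\le2h_0$, both alternatives of Lemma 4.1 yield $\gamma_k\ge\eta_j/C$. This proves the linear decrease. Hence $F(\bar z)=0$, and $\bar z=z^*$.

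In case (ii), $f_k$ is bounded away from zero, so $\gamma_k\to0$. For all large $k$ the second alternative of Lemma 4.1 holds, which gives $\lambda_k=(1-\tau)\lambda_{k-1}$. By (3), $e\to\bar x$. Now pass to the limit in (11). ∎

**Remark 4.3.** By Lemma 4.1, assumption (1) forces $\inf\gamma_k>0$ and hence case (i). Case (i) can also be guaranteed in advance. Since $f_0^2=\lambda_0^2\|\beta\|^2+h_0^2$, the conditions
$$\|A\|\,\|b\|\le1,\qquad\lambda_0\le\frac{\sqrt{h_0}}{\|A\|\,\|\beta\|}$$
imply $\eta_0\ge h_0/2$. The first is achieved by multiplying $b$ and $\sigma$ by a common factor, which rescales $x^*$ and leaves $\lambda^*$ unchanged.

### 4.2 The rate of convergence

**Theorem 4.4.** *Assume case (i) of Theorem 4.2, and let $\vartheta=(1-2c)^{-1/2}$. Then, as $k\to\infty$,*
$$\varrho_k/C\le f_k\le(\vartheta+o(1))\,\varrho_k+Cf_{k-1}^2.\tag{12}$$
*Let $\psi_k\ge\varrho_k$ be positive numbers tending to zero, with $\psi_k\ge\psi_{k-1}^{\nu}$ for some $\nu\in(1,2)$ and all large $k$. Then*
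$$\limsup_{k\to\infty}f_k/\psi_k\le\vartheta.\tag{13}$$
*In particular:*

(a) $\|z_k-z^*\|=O(q^k)$;

(b) *if $A$ is compact, then $\|z_k-z^*\|^{1/k}\to0$;*

(c) *if moreover $s_j\le Sj^{-a}$ with $a>0$, then $\|z_k-z^*\|=O\big((\lambda^*S^2)^k/(k!)^{2a}\big)$.*

*Proof.* By (7) and Theorem 4.2, $\varrho_k\le\kappa\|x_k-x^*\|\le Cf_k$. For the upper bound we may assume that all $f_k$ are positive.

We have $|\lambda^+-\lambda^*|\le Cf_{k-1}$. So for large $k$ the safeguard is inactive and the full step is tried first. If it is accepted, then $f_k=\|F(z+p_k)\|$. If it is rejected, then $f_k<f_{k-1}\le\vartheta\|F(z+p_k)\|$. In both cases (8) gives
$$f_k\le\vartheta(1+Cf_{k-1})^{k+1}\varrho_k+Cf_{k-1}^2.$$
The linear decrease implies $kf_{k-1}\to0$, which proves (12).

Fix $\delta>0$. For large $k$,
$$f_k\le(\vartheta+\delta)\psi_k+Cf_{k-1}^2,\qquad C(\vartheta+2\delta)^2\psi_{k-1}^2\le\delta\psi_k.$$
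So the inequality $f_k\le(\vartheta+2\delta)\psi_k$ persists once it holds at a large index. Suppose it fails at all large indices. Then the first term on the right can be absorbed, and $f_k=O(f_{k-1}^2)$. Thus $\log(1/f_k)$ grows at least like a positive multiple of $2^k$, whereas $\log(1/\psi_k)=O(\nu^k)$. This contradicts $f_k>\psi_k$, and (13) follows.

For (a) and (c), take $\psi_k$ from (7) and (9). For (b), note that (9) gives $\varrho_k=O(r^k)$ for every $r\in(0,1)$. ∎

Estimate (12) is the behaviour hypothesized in [3]. For the parameters used there, $\vartheta<1.0002$. If $\psi_k=\varrho_k$ is admissible in (13), then $\|z_k-z^*\|=O(\operatorname{dist}(x^*,\mathcal K_k))$, so the error is of the best order that the subspaces allow for the given problem.

### 4.3 Global complexity of the clipped method

In this subsection all constants, including those in $O(\cdot)$, are absolute unless stated otherwise. We use
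$$\|w\|_\lambda^2=\|Aw\|^2+\|w\|^2/\lambda=\langle w,H(\lambda)w\rangle/\lambda,\qquad\xi_k=2^{-\lfloor k/(2\sqrt\kappa)\rfloor}.$$
The first lemma compares the projected discrepancy curve with the true one.

**Lemma 4.5.** *There is $k_0=O(\sqrt\kappa)$ such that, for $k\ge k_0$ and $0<\lambda\le2\lambda^*$, we have $\xi_k\le10^{-5}$ and*
$$\|y_k-y\|_\lambda\le\xi_k\Sigma,\qquad|d_k-d|\le2\xi_k\Sigma^2,\qquad|\Sigma_k-\Sigma|\le0.002\,\Sigma.$$

*Proof.* Let $n=\lceil2\sqrt\kappa\rceil$ and let $T_n$ be the Chebyshev polynomial. The classical Fejér-type polynomial
$$\pi(s)=\frac{\kappa\,(1-T_n(1-s/\kappa))}{n^2s}$$
has degree at most $2\sqrt\kappa$ and satisfies $\pi(0)=1$. On $[1,2\kappa]$, which contains the spectrum of $H$, we have $|s\pi(s)|\le\frac12$.

For $j=\lfloor k/(2\sqrt\kappa)\rfloor\ge1$ the vector $y-\pi(H)^jy$ lies in $\mathcal K_k$. Since $y_k$ is the best approximation of $y$ from $\mathcal K_k$ in $\|\cdot\|_\lambda$,
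$$\|y_k-y\|_\lambda^2\le\lambda\langle\beta,(H\pi(H)^j)^2H^{-3}\beta\rangle\le4^{-j}\Sigma^2.$$

With $w=y_k-y$ we have $d_k-d=-\langle H^{-1}\beta,w\rangle+\frac12\|Aw\|^2$. The second bound follows from $|\langle H^{-1}\beta,w\rangle|\le\Sigma\|w\|_\lambda$.

Finally let $t=1.001$. By Lemma 2.1(a),
$$t^{-1}\Sigma_k(\lambda)^2\le\frac{d_k(\lambda/t)-d_k(\lambda)}{\log t}\le t^2\Sigma_k(\lambda)^2,$$
and likewise for $d$ and $\Sigma$. The two difference quotients differ by $O(\xi_k)\Sigma(\lambda)^2$. Hence
$$t^{-3}-O(\xi_k)\le\Sigma_k^2/\Sigma^2\le t^3+O(\xi_k).$$
This gives the third bound once $\xi_k$ is below an absolute constant. ∎

The second lemma controls the scaled distance from the Tikhonov curve,
$$E_k=\|x_k-y(\lambda_k)\|_{\lambda_k}/\Sigma(\lambda_k).$$

**Lemma 4.6.** *In iteration $k$ of Algorithm 2, let $e=x-y_k(\lambda)$ and $v=-\lambda H_k^{-1}g$. Then*
$$\big|\,\|v\|_\lambda-\Sigma_k(\lambda)\big|\le\|Ae\|,\qquad\hat\omega=\frac{d_k(\lambda)-\frac12\|Ae\|^2}{\|v\|_\lambda^2}\quad\text{if }g\ne0.\tag{14}$$
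*If $\lambda_k\le2\lambda^*$, then $E_k\le3(2\kappa)^{3/2}$. If in addition $\lambda_{k-1}\le2\lambda^*$ and $k\ge k_0$, then*
$$E_k\le\tfrac19E_{k-1}+\tfrac18|\omega|+2\xi_k.\tag{15}$$

*Proof.* Quantities without an argument are evaluated at $\lambda=\lambda_{k-1}$. On $\mathcal K_k$ put $B=I-H_k^{-1}$. This operator has spectrum in $[0,1]$ and is self-adjoint in the inner product of $\|\cdot\|_\lambda$. We have
$$v=y_k-Bx=H_k^{-1}y_k-Be,\qquad\|H_k^{-1}y_k\|_\lambda=\Sigma_k,\qquad\|Be\|_\lambda\le\|Ae\|.$$
Together with $\|v\|_\lambda^2=\lambda\langle g,H_k^{-1}g\rangle$ and (5), this proves (14).

Replacing $\lambda$ by $\lambda_k=(1+\omega)\lambda$ increases $\|w\|_\lambda/\sqrt\lambda$ by a factor of at most $10/9$. The same holds for $\|w\|_\lambda/\Sigma(\lambda)$: by Lemma 2.1(a), the factor is at most $1+\omega$ if $\omega\ge0$ and at most $(1+\omega)^{-1}$ if $\omega<0$.

Now $x_k=y_k+\omega v=(1+\omega)y_k-\omega Bx$ and $\|y_k\|_\lambda\le\sqrt\lambda\|\beta\|$. So the numbers $a_k=\|x_k\|_{\lambda_k}/(\sqrt{\lambda_k}\|\beta\|)$ satisfy $a_0=0$ and $a_k\le\frac{10}9(1.1+0.1a_{k-1})$. Hence $a_k\le2$. For any parameter $\lambda\le2\lambda^*$ we also have $\|y\|_\lambda\le\sqrt\lambda\|\beta\|\le(2\kappa)^{3/2}\Sigma$. This gives $E_k\le3(2\kappa)^{3/2}$.

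Finally, $H_k(\lambda_k)=H_k(I+\omega B)$ leads to the identity
$$x_k-y_k(\lambda_k)=-\omega Be+\omega^2B(I+\omega B)^{-1}H_k^{-1}y_k.$$
By Lemma 4.5, $\|e\|_\lambda\le(E_{k-1}+\xi_k)\Sigma$, and therefore
$$E_k\le\tfrac{10}9\Big(|\omega|(E_{k-1}+\xi_k)+\tfrac{10}9\cdot1.002\,\omega^2\Big)+\xi_k.$$
Since $|\omega|\le\frac1{10}$, this implies (15). ∎

**Theorem 4.7.** *There is an absolute constant $C_*$ such that, for every $\lambda_0>0$ and $\varepsilon\in(0,1)$, the iterates of Algorithm 2 satisfy*
$$\frac{\|x_k-x^*\|}{\|x^*\|}+\frac{|\lambda_k-\lambda^*|}{\lambda^*}\le\varepsilon\qquad\text{for all }k\ge C_*\Big(\sqrt\kappa\,\log\frac2\varepsilon+\Big|\log\frac{\lambda_0}{\lambda^*}\Big|\Big).$$
*For the computable choice $\lambda_0=h_0/\|\beta\|^2$, the last term can be omitted.*

*Proof.* Put $m_k=\lambda_k/\lambda^*$, $u_k=|m_k-1|$ and $\Lambda=\sqrt\kappa+|\log m_0|$. In iteration $k$ we write $m,u,E$ for the values with index $k-1$. An iteration changes $\log m$ by at most $\log(10/9)$, so $|\log m|=O(\Lambda)$ during the first $O(\Lambda)$ iterations. From now on let $k\ge k_0$.

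*Step 1: after $O(\Lambda)$ iterations, $m\le2$ permanently.* By Lemmas 2.1(b) and 4.5, $d_k(1.1\lambda^*)<0$. If $m\ge1.5$, convexity gives
$$d_k(\lambda)\le(\lambda-1.1\lambda^*)\,d_k'(\lambda)\le-\Sigma_k^2/4.$$
By (14) and the Cauchy–Schwarz inequality,
$$\hat\omega\le-\frac{\Sigma_k^2/4+\|Ae\|^2/2}{(\Sigma_k+\|Ae\|)^2}\le-\frac16.$$
Thus $m$ is multiplied by $0.9$ whenever $m\ge1.5$, whatever $x$ is. Once it is below $1.5$, it never exceeds $1.65$.

*Step 2: after $O(\log2\kappa)$ further iterations, $E\le0.015$ permanently.* Initially $E\le3(2\kappa)^{3/2}$. By (15), $E_k\le E/9+0.01252$, and the fixed point of this recursion is below $0.0141$.

*Step 3: after $O(\Lambda)$ further iterations, $u\le0.15$.* We now have $\|Ae\|\le(E+\xi_k)\Sigma\le0.0151\,\Sigma$. With $\delta=d(\lambda)/\Sigma(\lambda)^2$, Lemma 4.5 and (14) give $g\ne0$ and
$$\hat\omega=\phi\,(\delta+\zeta),\qquad|\phi-1|\le0.04,\qquad|\zeta|\le0.008E+3\xi_k<0.0002,\tag{16}$$
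where $\phi=\Sigma^2/\|v\|_\lambda^2$. By Lemma 2.1(b), $\delta\ge0.13$ if $m\le0.85$, and $\delta\le-0.13$ if $m\ge1.15$. So $m$ is multiplied by $1.1$ or $0.9$, respectively, until it enters $[0.85,1.15]$. It cannot jump over this interval.

*Step 4: contraction.* Let $u\le0.15$. Lemma 2.1(b) gives
$$|m\delta-(1-m)|\le\tfrac12(m+2)u^2\le0.24u.$$
The unclipped value $\hat m=m(1+\hat\omega)$ satisfies
$$\hat m-1=(\phi-1)(1-m)+\phi\,(m\delta-(1-m))+\phi m\zeta.$$
Hence, by (16),
$$|\hat m-1|\le0.29u+0.01E+4\xi_k<0.044.\tag{17}$$
Either $m_k=\hat m$, or $m_k$ lies between $m$ and $\hat m$ at distance $m/10\ge0.085$ from $m$. In both cases $u_k\le0.065$.

Once $u\le0.065$, (17) yields
$$|\hat\omega|=|\hat m-m|/m\le1.38u+0.011E+5\xi_k<0.1.$$
So all later steps are full Newton steps. Adding (15) and (17), we find an index $k_1=O(\Lambda)$ such that $w_k=u_k+E_k$ satisfies $w_k\le0.08$ for $k\ge k_1$ and
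$$w_k\le\tfrac12w_{k-1}+7\xi_k\qquad(k>k_1).\tag{18}$$

*Step 5: conclusion.* By (18), $w_k\le2^{j-k}w_j+14\xi_j$ for $k\ge j\ge k_1$. Take the first $j\ge k_1$ with $\xi_j\le\varepsilon/56$. Then $j=O(\Lambda+\sqrt\kappa\log(2/\varepsilon))$, and $w_k\le\varepsilon/2$ for $k\ge j+\log_2(1/\varepsilon)$.

Since $\lambda\Sigma(\lambda)^2\le\|y(\lambda)\|^2$, we have $\|x_k-y(\lambda_k)\|\le E_k\|y(\lambda_k)\|$. Also
$$y(\lambda_k)-x^*=(m_k-1)H(\lambda_k)^{-1}x^*.$$
The error in the theorem is therefore at most $2u_k+(1+u_k)E_k\le2w_k\le\varepsilon$. For $\lambda_0=h_0/\|\beta\|^2$, Lemma 2.1(c) gives $|\log m_0|\le3\log\kappa=O(\sqrt\kappa)$. ∎

**Remark 4.8.** Algorithm 2 also satisfies (13) with $\vartheta=1$, and hence Theorem 4.4(a)–(c), with problem-dependent constants. Indeed, (18) shows that $z_k\to z^*$ geometrically. Since $g(x^*)\ne0$, formula (5) gives $\|p_k\|=O(f_{k-1})$. All late steps are full, so (8) yields $f_k\le(1+o(1))\varrho_k+O(f_{k-1}^2)$. The proof of (13) then applies unchanged.

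## 5 Examples

### 5.1 A worst case for Krylov methods

The standard worst-case quadratic [11, Section 2.1.4] can be written as a noise constrained problem. It shows that the rate $q$ in Theorem 4.4(a) is optimal, and that the order $\sqrt\kappa\log(2/\varepsilon)$ in Theorem 4.7 is optimal for $\kappa\ge2$ and $\varepsilon\le\frac12$.

**Proposition 5.1.** *For every $\kappa>1$ there is a problem with $\operatorname{dist}(x^*,\mathcal K_k)=q^k\|x^*\|$ for all $k$. On it, any method with $x_k\in\mathcal K_k$ needs at least $\frac12(\sqrt\kappa-1)\log(1/\varepsilon)$ iterations to reach relative error $\varepsilon$.*

*Proof.* On $\ell_2$ let $Ae_j=(e_j+e_{j+1})/2$, $b=e_1$ and $\sigma=\|Ay(\kappa-1)-b\|$. Then $\|A\|=1$, $\lambda^*=\kappa-1$ and $\mathcal K_k=\operatorname{span}\{e_1,\dots,e_k\}$. Since $M=\frac14\operatorname{tridiag}(1,2,1)$ and $q+1/q=2+4/\lambda^*$, the solution $x^*$ is a multiple of $((-q)^j)_{j\ge1}$. Finally, $\log(1/q)\le2/(\sqrt\kappa-1)$. ∎

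### 5.2 Failure of the line search method

We now show that case (ii) of Theorem 4.2 occurs. The steps are cut short at the boundary $\lambda=0$, much as in the example of Wächter and Biegler [13] for interior point methods. We first identify a region that the iterates cannot leave.

**Lemma 5.2.** *Let $\|A\tilde x\|^2>2h_0$. There is $\rho>0$ with the following property. Consider any sequence of steps along projected Newton directions, with positive step-lengths that keep $\lambda$ positive. If $\|x_j-\tilde x\|+\lambda_j<\rho$ for some $j$, then the sequence does not converge to $z^*$. One $\rho$ serves for all data sufficiently close to $(A,b,\sigma)$.*

*Proof.* By (3), $\|e-x\|\le\lambda\|\beta\|$ and $d_k\le h_0$. Choose $R<\lambda^*$ so small that the numerator in (5) is below a negative constant whenever $\|x-\tilde x\|\le R$ and $0<\lambda\le R$, uniformly in $k$. On this set the denominator is at most $\|g\|^2$, which is bounded. So $\Delta\lambda$ is below a negative constant, and (5) gives $\|\Delta x\|\le L|\Delta\lambda|$ for some $L\ge1$.

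Consequently $\|x-\tilde x\|+L\lambda$ cannot increase once it is at most $R$. With $\rho=R/L$ we obtain $\lambda_k\le R<\lambda^*$ for all $k\ge j$. All the bounds can be chosen uniformly for nearby data. ∎

**Theorem 5.3.** *Let $\lambda_0>0$, $\tau\in(0,1)$ and $0<c\le0.09$. There is a nonempty open set of data $(A,b,\sigma)$, with $A\in\mathbb R^{4\times4}$ invertible and $0<\sigma<\|b\|$, on which Algorithm 1 has $\lambda_k\to0$ and $\inf_kf_k>0$.*

*Proof.* We construct finitely many full Newton steps that keep $\lambda$ positive, multiply $h_k=h(x_k)$ by less than $0.9$ each, and end in the region of Lemma 5.2. The initial parameter is left free until the last step of the proof.

*Step 1: the undamped iteration.* Let $A$ be invertible. Put $\alpha=1/\lambda$, $\mu=\lambda^+/\lambda$ and $N=(\alpha I+P_kMP_k)^{-1}$ on $\mathcal K_k$. By (4), a full step is
$$\mu=\frac{h-\alpha\langle g,Nx\rangle}{\langle g,Ng\rangle},\qquad\Delta x=-N(\mu g+\alpha x),\qquad\alpha^+=\frac\alpha\mu.\tag{19}$$
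If $h>0$, then $g\ne0$ and $h^+=\frac12\|A\Delta x\|^2>0$. These formulas extend continuously to $\alpha=0$. There, with $r=b-Ax$ and $\Pi_k$ the orthogonal projector onto $A\mathcal K_k$, they read
$$\mu=h/\|\Pi_kr\|^2>0,\qquad r^+=r-\mu\Pi_kr,\qquad\alpha^+=0.\tag{20}$$

*Step 2: the orbit with $\alpha_0=0$.* Let $\theta=14^\circ$. For small $t>0$ take
$$M=\operatorname{diag}(1,t^{-1},t^{-3},2t^{-3}),\qquad A=M^{1/2},\qquad b=(1,\ t\tan\theta,\ t^4,\ t^4)^T.$$
Then $A\mathcal K_k=\operatorname{span}\{Mb,\dots,M^kb\}$ and $\mathcal K_4=\mathbb R^4$. As $t\to0$,
$$Mb\to(1,\tan\theta,0,0)^T,\qquad t^2M^2b\to(0,0,1,4)^T,\qquad t^5M^3b\to(0,0,1,8)^T,$$
while $b\to e_1$ and $M^{-1}b\to e_1$. So $\Pi_1,\Pi_2,\Pi_3$ converge. On the plane of the first two coordinates, each limit acts as the projector onto $w=(\cos\theta,\sin\theta,0,0)^T$.

In the limit $t=\sigma=0$, write $r_k=a_kw+\sin\theta\,w^\perp$ with $w^\perp=(\sin\theta,-\cos\theta,0,0)^T$. For $k\le3$, (20) becomes
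$$a_0=\cos\theta,\qquad a_k=\frac{a_{k-1}^2-\sin^2\theta}{2a_{k-1}}.$$
Thus $a_k=\sin\theta\cot(2^k\theta)\ne0$, and
$$\frac{h_k}{h_{k-1}}=\frac1{4\cos^2(2^{k-1}\theta)}\le\frac1{4\cos^256^\circ}<0.9,\qquad\langle r_3,e_1\rangle=\|r_3\|\cos98^\circ<0.$$
By continuity we can fix $t,\sigma>0$ so that $h_k<0.9h_{k-1}$ for $k\le3$, $\langle r_3,b\rangle<0$ and $\langle r_3,M^{-1}b\rangle<0$.

For $k\ge4$ we have $\Pi_k=I$. Then $r_k$ is a positive multiple of $r_{k-1}$, and $h_k=h_{k-1}^2/(2\|r_{k-1}\|^2)\le h_{k-1}/4$. Hence $r_k\to r_\infty=\sigma r_3/\|r_3\|$ and $x_k\to x_\infty=A^{-1}(b-r_\infty)$. The two sign conditions give
$$\|Ax_\infty\|^2-2h_0=2\sigma^2-2\langle r_\infty,b\rangle>0,$$
$$\langle g(x_\infty),M^{-1}x_\infty\rangle=\langle r_\infty,M^{-1}(r_\infty-b)\rangle>0.$$

*Step 3: choice of $\alpha_0$.* Consider iterations $k\ge4$. By the last two inequalities there are $R,a>0$ such that
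$$\|Ax\|^2>2h_0,\qquad\langle g,Nx\rangle\ge a,\qquad\langle g,Ng\rangle\ge a$$
whenever $\|x-x_\infty\|\le R$ and $0\le\alpha\le R$. By (19), there is $L$ such that every step from this set with $h>0$ and $\mu\ge0$ satisfies
$$\alpha\le h/a,\qquad\mu\le h/a,\qquad\|\Delta x\|\le Lh,\qquad h^+\le Lh^2.\tag{21}$$

Choose $j\ge4$ large and then $\alpha_*>0$ small. By continuity, for every $\alpha_0\in[0,\alpha_*]$ the first $j$ steps have $\mu_i>0$ and $h_i<0.9h_{i-1}$, and
$$\alpha_j<R,\qquad h_j<\min\{aR,\ a/2,\ 1/(2L)\},\qquad\|x_j-x_\infty\|+2Lh_j<R.$$
Call $\alpha_0$ *$k$-regular* if $\mu_i>0$ and $\alpha_i\le R$ for $j\le i\le k$. For such $\alpha_0$, induction with (21) gives
$$h_i\le h_{i-1}/2,\qquad\|x_i-x_\infty\|<R,\qquad\alpha_i\ge2\alpha_{i-1}\qquad(j<i\le k).$$
The first two inequalities also hold for $i=k+1$ if $\mu_{k+1}\ge0$.

Because $\alpha_i$ doubles, $\alpha_*$ is not $k$-regular for large $k$. Let $k>j$ be the least index for which some $\alpha_0\in(0,\alpha_*]$ is not $k$-regular. Then $\lambda_k=\mu_k/\alpha_{k-1}$ is continuous in $\alpha_0$ on $(0,\alpha_*]$. It tends to $+\infty$ as $\alpha_0\to0$, and it takes a value below $1/R$. Let $\alpha'$ be the smallest $\alpha_0$ with $\lambda_k=1/R$.

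Every $\alpha_0\in[0,\alpha']$ is $k$-regular, so $\mu_{k+1}$ is continuous on this interval. It is positive at $0$ by (20). It is negative at $\alpha'$, because there $\alpha_k=R>h_k/a$. Let $\alpha''$ be its first zero.

As $\alpha_0\uparrow\alpha''$, the parameter $\lambda_{k+1}=\mu_{k+1}/\alpha_k$ tends to zero through positive values. At the same time $x_{k+1}$ tends to a point $\tilde x$ with $\|\tilde x-x_\infty\|\le R$, so $\|A\tilde x\|^2>2h_0$. Take $\rho$ from Lemma 5.2, and fix $\alpha_0<\alpha''$ with $\|x_{k+1}-\tilde x\|+\lambda_{k+1}<\rho$.

*Step 4: the line search accepts these steps.* Replace the data by $(\ell A,sb,s\sigma)$ with $\ell,s>0$. Points and projected Newton directions transform by $(x,\lambda)\mapsto(sx/\ell,\lambda/\ell^2)$, and $\|F\|^2$ becomes
$$s^4\big(h^2+\|G\|^2/(s\ell)^2\big).$$
Choose $\ell$ so that the initial parameter is the prescribed $\lambda_0$. For $i\le k+1$ we have $h_i^2<0.81h_{i-1}^2<(1-2c)h_{i-1}^2$. So for large $s$, Algorithm 1 accepts the first $k+1$ full steps. Lemma 5.2, applied in the unscaled variables, excludes convergence to $z^*$. Hence case (ii) of Theorem 4.2 holds.

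The subspaces $\mathcal K_1,\dots,\mathcal K_4$ have maximal dimension, so they depend continuously on the data. Acceptance of the first $k+1$ steps and entry into the region of Lemma 5.2 are finitely many strict inequalities. They persist in a neighbourhood of the data. ∎

**Remark 5.4.** The failure is not caused by termination of the bidiagonalization. Consider the data $(A\oplus A',\,b\oplus\delta b',\,\sigma)$, where $A'$ and $b'$ generate an infinite-dimensional Krylov space. Let $\chi$ be the characteristic polynomial of $M$, and use the polynomial basis $1,s,s^2,s^3,\chi(s),s\chi(s),\dots$. As $\delta\to0$, each Krylov subspace tends to the direct sum of $\mathcal K_i$ and a subspace of the second summand, on which (4) decouples. The first $k+1$ iterates therefore converge to those above, and Lemma 5.2 applies for small $\delta>0$.

## 6 Conclusions & outlook

The Projected Newton method of [3] converges to the solution exactly when its residual drops below $\sqrt{\|b\|^2-\sigma^2}/\|A\|$ at some iteration. This can be arranged at the start, but it is not automatic. When it holds, the residual is asymptotically bounded by that of CG with the exact parameter, up to a factor close to one and a quadratic term. With clipping in place of the line search no condition is needed, and the worst-case cost of not knowing $\lambda^*$ is an absolute constant factor.

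Several questions remain. The clipping level $1/10$ was chosen to keep the estimates simple and has not been tuned or tested numerically. Theorem 5.3 concerns the step-length rule of [3] only, and it does not say how frequent the failure is. The effect of rounding errors and the extension of the rates to the penalties of [4] are also open.
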